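# Which Models Collapse Under Robust Interactive Learning? From Reachability to Minimum Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

When generative models are retrained on one another's outputs, a directed graph records who learns from whom. Wu, Zhou and Su showed that a model collapses exactly when it can be reached from a training loop that receives no stable data. They proved this for least squares at finite sample sizes, and for general M-estimators when the sample sizes tend to infinity before the number of training cycles. We ask which models collapse when the estimator is robust and the sample sizes stay fixed.

For location models with a symmetric convex loss, reachability is the correct criterion on all graphs if and only if the score is unbounded. For the median and Huber-type losses we give a different necessary and sufficient condition, valid on every directed graph at all odd sample sizes, and show that every risk is either bounded or grows linearly. With large samples and reciprocal data exchange, the collapsing models are those on the unstable side of a *minimum cut*, apart from ties. Without reciprocity the answer can depend on the loss, and we determine it for almost all edge weights. A median-of-means rule carries these results to linear regression in any dimension and to regular M-estimators.

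## 1 Introduction

Generative models are increasingly trained on synthetic data, and repeating this process can degrade them without bound. This is known as *model collapse* [15]. For a single model, keeping enough natural data in training can prevent it [3, 7], although a fixed share of data from a wrong model leaves an error that more samples do not remove [5]. With many models, the outcome also depends on who learns from whom.

### 1.1 Collapse by reachability

Vu, Reeves and Wenger [16] analyze linear models that all learn from one another. Wei, Zhang and Zhang [17] give sufficient spectral conditions for the local stability of infinite-sample retraining on a weighted graph.

Our starting point is the work of Wu, Zhou and Su [18]. Call a model *unstable* if no stable data source has a path to it. They prove that a model collapses if and only if it is unstable or can be reached from an unstable model. The amount of data on an edge plays no role, so a model trained on 99% natural data collapses if the remaining 1% is unstable. In their large-sample limit, the loss plays no role either.

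### 1.2 Training with bounded influence

Robust estimators are designed to withstand a minority of arbitrarily bad data [9]. A large-sample limit at a fixed time cannot detect this, because all teachers are then close to the truth. The classical breakdown point does not settle the matter either. Which of a model's teachers are bad is itself the unknown, and a group of models can drift away together while each sees few outliers. This leads to the following question.

> *If every model is trained robustly, what property of the interaction graph decides which models collapse?*

Related deterministic systems have been studied. Noiseless weighted-median dynamics freeze on sets whose members give most of their weight to one another [10]. Example 2 below shows that such sets offer no protection once there is sampling noise. Networks with symmetric saturating couplings split into clusters along saturated edges [1, 4], and total-variation consensus resists stubborn agents [2]. The convex potential in Appendix A.5 is borrowed from that line of work.

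Our update maps are random topical operators [11], and the induction behind Lemma A.5 is inspired by the deterministic theory of min-max functions [6]. To our knowledge, no collapse criterion for robustly trained networks was previously known.

### 1.3 Main contributions

**The exact scope of reachability.** In location models, the criterion of [18] holds at every finite sample size when the score is unbounded. It fails for every bounded score (Theorem 1).

**A necessary and sufficient condition for robust training.** For saturating scores, a model avoids collapse exactly when the stable sources can drag it at positive speed. Otherwise its risk grows linearly (Theorem 2). For large samples and almost all weights, a finite system of inequalities decides between the two cases (Theorem 3).

**A minimum-cut law.** Under reciprocal exchange these inequalities reduce to a minimum cut, whatever the saturating loss and the noise (Theorem 4). On every non-reciprocal component, sources can be attached so that two standard robust losses give opposite outcomes (Theorem 5).

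**Protection in any dimension.** With block medians, the same classification holds for linear regression and regular M-estimators. The risk ratio of a protected model is bounded independently of the dimension and the block size (Theorem 6).

### 1.4 Organization

Section 2 introduces the graph notions and gives examples. Section 3 treats location models, and Section 4 treats regression and M-estimation. The appendices contain the proofs.

### 1.5 Notation

We write $x^+$ and $x^-$ for positive and negative parts. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. For a vector, $\|\cdot\|_\infty$ is the maximum norm, inequalities are coordinatewise, and a scalar is added to every coordinate. Constants $C$ may change between occurrences and never depend on time.

## 2 Interaction graphs, held sets and cuts

We use the framework of [18]. Let $\mathcal G=(\mathcal M,\mathcal E)$ be a directed graph on $K$ models, with self-loops allowed. An edge $\nu\to\mu$ means that $\mu$ trains on the output of $\nu$.

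- The *stable sources* $\mathcal M_u$ have no incoming edges and never update. The other models form $\mathcal M_l$.
- The *unstable* models $\mathcal M_l^\infty\subseteq\mathcal M_l$ cannot be reached from $\mathcal M_u$. We write $\mathcal W=\mathcal M_l\setminus\mathcal M_l^\infty$.
- The set $\mathcal M_l^{\rm c}$ consists of $\mathcal M_l^\infty$ and everything reachable from it, and $\mathcal M_l^{\rm nc}=\mathcal M_l\setminus\mathcal M_l^{\rm c}$.

Give each edge a weight $w_{\nu\to\mu}>0$, proportional to the share of $\mu$'s data that comes from $\nu$. Non-edges have weight zero, and $w(A\to B)$ is the total weight from $A$ to $B$.

Let $\Psi$ be odd, continuous and strictly increasing, with $\Psi(\pm\infty)=\pm1$. In Section 3 it will be the expected score.

**Definition 1 (Holding).** A set $B\subseteq\mathcal M$ *holds* a set $S\subseteq\mathcal M_l\setminus B$ if some $h\in\mathbb R^S$ satisfies

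$$
\sum_{\nu\in S}w_{\nu\to\mu}\Psi(h_\nu-h_\mu)\;<\;w(B\to\mu)-w\big((B\cup S)^c\to\mu\big)\qquad\text{for all }\mu\in S. \tag{1}
$$

Think of each teacher as pulling with a force of at most its weight. The set $B$ pulls down at full strength, and all other models outside $S$ pull up at full strength. Then (1) says that $S$ can be positioned so that every member is pulled down.

**Definition 2 (Reciprocity).** The weights are *reciprocal* if there are numbers $\pi_\mu>0$ such that $\pi_\mu w_{\nu\to\mu}=\pi_\nu w_{\mu\to\nu}$ whenever $\mu$ and $\nu$ lie in the same strongly connected component of $\mathcal W$.

This covers symmetric exchange, acyclic distillation hierarchies, and hierarchies of symmetric groups. Only the proportions entering each model matter, so we rescale reciprocal weights to be symmetric within components.

**Definition 3 (The cut rule).** List the strongly connected components $\mathcal C_1,\dots,\mathcal C_r$ of $\mathcal W$ so that edges between components go forward. Put $B_0=\mathcal M_u$ and $B_0'=\mathcal M_l^\infty$. For $i=1,\dots,r$, choose $S_i\subseteq\mathcal C_i$ to minimize

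$$
\operatorname{cut}_i(S)=w(B_{i-1}\to\mathcal C_i\setminus S)+w(S\to\mathcal C_i\setminus S)+w(B'_{i-1}\to S).
$$

Then set $B_i=B_{i-1}\cup S_i$ and $B_i'=B_{i-1}'\cup(\mathcal C_i\setminus S_i)$. Let $\underline B$ be the set $B_r$ obtained by always choosing an inclusion-minimal minimizer. Let $\overline B$ be the one obtained by always choosing an inclusion-maximal minimizer.

If the minimizers are unique, then $\underline B=\overline B$. If $w$ is symmetric on all of $\mathcal W$, the rule computes an ordinary minimum cut between $\mathcal M_u$ and $\mathcal M_l^\infty$, ignoring edge directions.

### 2.1 Examples

These examples apply Theorems 3 and 4 to the median or a Huber loss, with large fixed sample sizes. Under least squares, every updating model in them collapses.

**Example 1 (One exposed model).** A model takes a share $a>0$ of its data from nature, a share $b>0$ from an unstable model, and the rest from itself. It avoids collapse if $a>b$ and collapses if $a<b$.

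**Example 2 (Small margins).** Suppose every model in $\mathcal W$ takes a share $a>0$ from $\mathcal M_u$ and a share $b>0$ from $\mathcal M_l^\infty$, with any graph on $\mathcal W$. Taking $h=0$ in (1) shows that none of them collapses if $a>b$, and all collapse if $a<b$. With $a=1\%$ and $b=2\%$, the whole group is lost to contamination far below the breakdown point.

**Example 3 (The weakest link).** Consider the chain

$$
\text{nature}\;\to\;\mu_1\;\leftrightarrow\;\mu_2\;\leftrightarrow\;\mu_3\;\leftarrow\;\text{a self-training model}.
$$

It tears at its lightest link. With link weights $(3,4,4,2)$, none of the $\mu_i$ collapses. With $(3,1,4,2)$, models $\mu_2$ and $\mu_3$ collapse. With $(1,4,4,2)$, all three do. The training mixture of $\mu_3$ is the same in each case.

## 3 Results for location models

### 3.1 Interactive learning with a convex loss

Natural data have the form $\beta_*+\varepsilon$ with $\beta_*\in\mathbb R$. In cycle $t$, model $\nu$ generates a fixed number of points

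$$
z_{t,\nu,i}=\hat\beta_{t-1,\nu}+\varepsilon_{t,\nu,i}.
$$

Along each edge $\nu\to\mu$ it sends the points in a fixed index set of size $n_{\nu\to\mu}\ge1$. The sets sent to different models may overlap.

A model $\mu\in\mathcal M_l$ pools its $N_\mu=\sum_\nu n_{\nu\to\mu}$ points $z$ and sets $\hat\beta_{t,\mu}=T(z)$, where

$$
T(z)=\text{the midpoint of }\ \operatorname*{arg\,min}_\beta\sum_i\rho(z_i-\beta).
$$

Its risk is $r_{t,\mu}=\mathbb E(\hat\beta_{t,\mu}-\beta_*)^2$. As in [18], model $\mu$ *collapses* if $\limsup_t r_{t,\mu}/r^*_\mu=\infty$, where $r^*_\mu$ is the risk of $T$ on $N_\mu$ natural points. Under the assumptions below, $r_\mu^*$ is a finite positive constant.

### 3.2 Assumptions for the location setting

**Assumption 1 (Noise).** The $\varepsilon_{t,\nu,i}$ are i.i.d. and symmetric, with a positive density and a finite eighth moment. For some $I<\infty$ we have $\mathrm{KL}(\varepsilon+\delta\,\|\,\varepsilon)\le I\delta^2$ whenever $|\delta|\le1$. The initial estimates have finite second moments.

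Gaussian, Laplace and logistic noise all qualify.

**Assumption 2 (Loss).** The function $\rho$ is even, convex and nonconstant. Its right derivative $\psi$ is called the *score*.

**Assumption 3 (Saturation).** For some $c\ge0$ we have $\psi(x)=1$ for all $x\ge c$. Every $N_\mu$ is odd.

Assumption 3 covers the median, the Huber losses, and smooth losses with linear tails. Odd sample sizes exclude tied votes.

Under this assumption, all minimizers lie within $c$ of the sample median, because farther away more than half of the terms have unit slope in the same direction. Consequently $T$ is unchanged if the data are clipped to within $2c$ of their median. This extends $T$ to data in $[-\infty,\infty]$, with $T=\pm\infty$ when the median is $\pm\infty$.

We take $\Psi(x)=\mathbb E\,\psi(x+\varepsilon)$, which has the properties required in Section 2.

### 3.3 Main results

We first identify the losses for which reachability is the right criterion.

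**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $\psi$ is unbounded, then for every graph and all sample sizes, $r_{t,\mu}\to\infty$ for $\mu\in\mathcal M_l^{\rm c}$, and $\sup_t r_{t,\mu}<\infty$ for $\mu\in\mathcal M_l^{\rm nc}$.*

*(b) If $\psi$ is bounded, a model with a strict majority of natural data does not collapse, even if it lies in $\mathcal M_l^{\rm c}$.*

The proof is in Appendix A.2. Part (b) is the classical breakdown argument.

To find the full criterion, start the stable sources at $-\infty$ and all other models at $0$, and run the same training process. Call the resulting estimates $u_{t,\mu}$. We say that $\mu$ is *anchored* if

$$
\limsup_{t\to\infty}\frac{\mathbb E\,u_{t,\mu}}{t}<0,
$$

where the value $-\infty$ is allowed.

**Theorem 2.** *Let Assumptions 1–3 hold, on any directed graph. If $\mu$ is anchored, then $\sup_t r_{t,\mu}<\infty$. Otherwise $t/C\le r_{t,\mu}\le Ct$ for all large $t$.*

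The proof is in Appendix A.3.

We next identify the anchored models. Consider odd sample sizes $N_\mu\to\infty$ with $n_{\nu\to\mu}/N_\mu\to w_{\nu\to\mu}/w(\mathcal M\to\mu)$. The phrase *for large samples* refers to every sufficiently late member of such a sequence. That member is held fixed while $t\to\infty$.

**Theorem 3.** *Let Assumptions 1–3 hold, on any directed graph, and let $S\subseteq\mathcal W$.*

*(a) If $\mathcal M_u$ holds $S$, then for large samples no model in $S$ collapses.*

*(b) If $\mathcal M_l^\infty$ holds $S$, then for large samples every model in $S\cup\mathcal M_l^\infty$ collapses.*

*(c) For Lebesgue-almost every $w\in(0,\infty)^{\mathcal E}$, the set $\mathcal W$ is the disjoint union of a set held by $\mathcal M_u$ and a set held by $\mathcal M_l^\infty$.*

The proof is in Appendix A.4. Under reciprocity, the loss and the noise drop out of the criterion.

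**Theorem 4 (Minimum-cut law).** *Let Assumptions 1–3 hold, with reciprocal weights. For large samples, no model in $\underline B$ collapses, and every model outside $\overline B$ collapses. In particular, when the minimum cuts are unique, a model collapses if and only if the cut rule puts it on the unstable side.*

The proof is in Appendix A.5. The next result shows that reciprocity cannot be dropped.

**Theorem 5.** *Let the noise be standard Gaussian, and let $\mathcal C$ be any strongly connected weighted graph that is not reciprocal. One can attach a natural source and a self-training model to $\mathcal C$, with suitable weights, so that for large samples:*

- *no model in $\mathcal C$ collapses under the median;*
- *every model in $\mathcal C$ collapses under the Huber loss with threshold $3$.*

The proof is in Appendix A.6.

**Remark 1.** These results are consistent with the M-estimation theorem of [18]. Together they show that, for smooth saturating losses, the large-sample and long-time limits give different classifications. The bound on the risk ratio in Theorem 2 may deteriorate as the sample sizes grow. Section 4 gives a rule without this defect.

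## 4 Results for linear regression and M-estimation

### 4.1 Interactive learning with block medians

Now let $\beta_*\in\mathbb R^d$. Each model generates independent blocks of $b$ samples, and $\nu$ sends $n_{\nu\to\mu}$ blocks to $\mu$, with $N_\mu$ odd. Model $\mu$ fits each block separately and takes the coordinatewise median of the fits. Models other than natural sources are initialized in the same way, from a fixed odd number of natural blocks.

This is the median-of-means device [8, 12, 13, 19], with each block drawn from one teacher. A model needs to know which samples share a teacher. It does not need to know the graph or which teachers are reliable. The benchmark risk $r_\mu^*$ is now that of the *ordinary* estimator fitted to $N_\mu b$ natural samples.

### 4.2 Assumptions for the block setting

**Assumption 4 (Linear regression).** All blocks have the same design $X\in\mathbb R^{b\times d}$, of full column rank. A model with parameter $\beta$ generates responses from $\mathsf N(X\beta,\tau^2I_b)$, where $\tau>0$. Blocks are fitted by least squares.

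**Assumption 5 (Regular M-estimation).** A model with parameter $\beta$ generates i.i.d. samples from $P_\beta$. There is $V_*\succ0$ such that, whenever $\sqrt b(\beta_b-\beta_*)$ converges, the fit $\tilde\beta$ to a block from $P_{\beta_b}$ satisfies $\sqrt b(\tilde\beta-\beta_b)\Rightarrow\mathsf N(0,V_*)$.

Assumption 5 is the classical notion of regularity [14]. It corresponds to the one-teacher case of the expansion in [18, Appendix A.3].

### 4.3 Main results

Let $r^{\rm loc}_{t,\mu}$ be the risk in the location model with standard Gaussian noise and the median, with one point in place of each block, including at initialization.

**Theorem 6.** *(a) Under Assumption 4, for all $t$, $d$, $b$ and $X$,*

$$
\frac{\mathbb E\|\hat\beta_{t,\mu}-\beta_*\|^2}{r^*_\mu}=N_\mu\,r^{\rm loc}_{t,\mu}.
$$

*(b) Under Assumption 5, $\sqrt b(\hat\beta_{t,\mu}-\beta_*)$ converges in law as $b\to\infty$. The second moment of its limit, divided by the benchmark $\operatorname{Tr}(V_*)/N_\mu$, equals $N_\mu r^{\rm loc}_{t,\mu}$.*

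*In both settings, Theorems 2–4 therefore determine which risk ratios stay bounded as $t\to\infty$.*

The proof is in Appendix A.7. Part (b) uses the same order of limits as [18].

**Remark 2.** Two questions remain open. Tied cuts are covered by Theorem 2, but we have no explicit graph rule for them. We also do not treat pooled Huber regression with $d>1$, whose update need not preserve order.

## A Proofs of the main results

The lemmas stated in this appendix are proved in Appendix B.

### A.1 Preliminaries

The minimizers that define $T(z)$ form an interval with endpoints

$$
\inf\Big\{\beta:\sum_i\psi(\beta-z_i)\ge0\Big\}\quad\text{and}\quad\inf\Big\{\beta:\sum_i\psi(\beta-z_i)>0\Big\}.
$$

Hence $T$ is nondecreasing in each argument. It is also odd and commutes with translations. Under Assumption 3, these properties pass to infinite data by truncation.

Cycle $t$ thus acts on the vector of estimates by a map $\Phi_t$ that preserves order, commutes with adding a constant, and fixes the coordinates in $\mathcal M_u$. Such maps are nonexpansive in $\|\cdot\|_\infty$. The $\Phi_t$ are i.i.d. Write

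$$
\Phi_{s,t}=\Phi_t\circ\dots\circ\Phi_{s+1},\qquad Z_t=\max_{\nu,i}|\varepsilon_{t,\nu,i}|.
$$

By nonexpansiveness, the initial errors change $\sqrt{r_{t,\mu}}$ by a bounded amount. We therefore take $\beta_*=0$ and study $\theta_t=\Phi_{0,t}(0)$, which has a symmetric law. Since $\theta_{t+1}$ is within $Z_1$ of $\Phi_{1,t+1}(0)$, which has the law of $\theta_t$,

$$
\big|\sqrt{r_{t+1,\mu}}-\sqrt{r_{t,\mu}}\big|\le\|Z_1\|_2. \tag{2}
$$

**Lemma A.1 (Negative drift).** *Suppose $e_0=0$ and $e_j\le\max(e_{j-1}+\xi_j,\eta_j)$. Let the $\xi_j$ be i.i.d. with negative mean and finite eighth moment, and let $\sup_j\|\eta_j\|_8<\infty$. Then $\sup_j\mathbb E(e_j^+)^2<\infty$.*

**Lemma A.2 (Fluctuations).** *(a) For deterministic $x$, let $Y$ be the maximum or minimum of a fixed nonempty set of finite coordinates of $\Phi_{s,t}(x)$. Then $\|Y-\mathbb EY\|_4\le C\sqrt{t-s}$.*

*(b) Suppose $Y_{i,l}\le Y_{i,j}+Y_{j,l}$ and $\|Y_{i,j}\|_4\le C\sqrt{j-i}$ for all $i<j<l$. Then $\|\max_{1\le j\le k}Y_{0,j}^+\|_4\le C'\sqrt k$.*

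The coordinates of $\Phi_{s,t}(0)$ have mean zero, and $\|\Phi_{s,t}(0)\|_\infty$ is subadditive. So Lemma A.2 gives

$$
\|G_t\|_4\le C\sqrt t,\qquad\text{where }G_t=\max_{s\le t}\|\theta_s\|_\infty. \tag{3}
$$

Let $\theta^\delta$ be the trajectory obtained by adding $\delta$ to every noise variable.

**Lemma A.3 (Shifted noise).** *For each $a>0$ there is $p>0$ with the following property. If $t\ge a^2$, $\delta=a/\sqrt t$ and $\mathbb P(\theta^\delta_{t,\mu}\ge x)\ge1/2$ for some $x\ge0$, then $r_{t,\mu}\ge px^2$.*

For disjoint sets $B$ and $S$, a *barrier for $(B,S)$* is a vector $h\ge0$ that is zero on $B$, finite on $S$ and $+\infty$ elsewhere, and satisfies

$$
\Phi_t(h)\le h+\xi_t\quad\text{on }S.
$$

Here $\xi_t$ is a fixed function of the noise in cycle $t$, with negative mean and finite eighth moment. When $\psi$ is unbounded, we use barriers only if all teachers of $S$ lie in $B\cup S$, so the infinite values play no role.

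Suppose $x_t\le\Phi_t(x_{t-1})$, and $x_{t-1}\le0$ on $B$. Put $e_t=\max_S(x_t-h)^+$. Then $x_{t-1}\le h+e_{t-1}$, and hence

$$
e_t\le(e_{t-1}+\xi_t)^+. \tag{4}
$$

Reversing the sign of the noise gives the mirror statement for lower bounds.

### A.2 Proof of Theorem 1

Let $\psi$ be unbounded. Then $T\to\pm\infty$ when one data point tends to $\pm\infty$ and the others stay fixed.

**Barriers.** Suppose that all teachers of $S$ lie in $B\cup S$, and that each $\mu\in S$ has finite distance $\ell(\mu)\le K$ from $B$. Choose $g_K,g_{K-1},\dots,g_1\ge0$, in this order, so that

$$
T(-g_l,H_l,\dots,H_l)\le-\mathbb EZ_1-1,\qquad H_l=g_{l+1}+\dots+g_K,
$$

for each of the sample sizes $N_\mu$. Put $h_\mu=g_1+\dots+g_{\ell(\mu)}$.

A model at distance $l$ has a teacher $g_l$ below it, and no teacher more than $H_l$ above it. So $h$ is a barrier, with $\xi_t=Z_t-\mathbb EZ_t-1$.

**Bounded risk.** Take $B=\mathcal M_u$ and $S=\mathcal M_l^{\rm nc}$. Then (4), Lemma A.1 and symmetry bound the risks on $S$.

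**Collapse.** By (3), choose $C_0$ so that $E_t=\{G_t\le C_0\sqrt t\}$ has probability at least $3/4$. Put $\delta=(2C_0+2)/\sqrt t$. On $E_t$ we have $\theta_s^\delta\ge\theta_s\ge-C_0\sqrt t$ for $s\le t$. All teachers of $\mathcal M_l^\infty$ lie in $\mathcal M_l^\infty$, so on $E_t$ we also have

$$
\theta^\delta_s=\theta_s+\delta s\ge\sqrt t\quad\text{on }\mathcal M_l^\infty,\qquad t/2\le s\le t.
$$

Apply the mirror form of (4) from time $s_0=\lceil t/2\rceil$, with $B=\mathcal M_u\cup\mathcal M_l^\infty$ and $S=\mathcal W$. On $E_t$,

$$
\max_{\mathcal W}(-\theta^\delta_{t-K}-h)^+\le\max\Big(C_0\sqrt t+\sum_{s_0<s\le t-K}\xi_s,\ e'_{t-K}\Big),
$$

where $e'_{s_0}=0$ and $e'_s=(e'_{s-1}+\xi_s)^+$. The first term tends to $-\infty$ in probability. The second is bounded in $L^2$ by Lemma A.1.

Hence there is a constant $H$ such that, for large $t$, the following hold together with probability at least $1/2$: the event $E_t$, the bound $\theta_{t-K}^\delta\ge-H$, and the bounds $Z_s\le H$ for $t-K<s\le t$. In that case all data in the last $K$ cycles are at least $-(K+1)H$.

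For $\mu\in\mathcal M_l^{\rm c}$, follow a path of length at most $K$ from $\mathcal M_l^\infty$ to $\mu$, ending in cycle $t$. The first estimate on it is at least $\sqrt t$. Applying the divergence of $T$ along each edge gives $\theta^\delta_{t,\mu}\ge x_t$ for a deterministic sequence $x_t\to\infty$. Lemma A.3 now proves (a).

**Bounded scores.** Suppose $\mu$ receives $n_1$ natural points and $n_2<n_1$ other points. Choose $c'>0$ with $n_1\psi(c')>n_2\sup\psi$. The objective has positive slope at $Z_t+c'$, and by symmetry $|\theta_{t,\mu}|\le Z_t+c'$. This proves (b). ∎

### A.3 Proof of Theorem 2

We split the network into a part that sinks with the stable sources and a part that they cannot drag. Define the majority map

$$
\sigma(A)=(A\cap\mathcal M_u)\cup\Big\{\mu\in\mathcal M_l:\sum_{\nu\in A}n_{\nu\to\mu}>N_\mu/2\Big\}.
$$

It preserves inclusions. Also $\sigma(A^c)=\sigma(A)^c$, because each $N_\mu$ is odd. Put $R_{s,t}=\sum_{s<r\le t}(Z_r+c)$.

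**Lemma A.4 (Separation).** *Let $x\in[-\infty,\infty]^{\mathcal M}$, $A'=\sigma^{t-s}(A)$ and $R=R_{s,t}$.*

*(a) If $x\le a$ on $A$, then $\Phi_{s,t}(x)\le a+R$ on $A'$. If $x\ge a$ on $A$, then $\Phi_{s,t}(x)\ge a-R$ on $A'$. Here $a$ may be infinite.*

*(b) Suppose $a\in\mathbb R$, $x\le a$ on $A$, and $x\ge a+2R$ off $A$. Replacing $x$ by $+\infty$ off $A$ does not change $\Phi_{s,t}(x)$ on $A'$. Replacing $x$ by $-\infty$ on $A$ does not change it off $A'$.*

Since $\sigma$ acts on a finite set, $\sigma^{2L}=\sigma^L$ for some $L\ge1$. Call $A$ *invariant* if $\sigma^L(A)=A$, and write $\bar R_{i,j}=R_{iL,jL}$. A *layer* $(A,B)$ is a pair of invariant sets $A\subseteq B$.

Extend a vector in $\mathbb R^{B\setminus A}$ by $-\infty$ on $A$ and $+\infty$ off $B$. By Lemma A.4(a), $\Phi_{iL,jL}$ preserves this form, so it defines a map $\Lambda^{A,B}_{i,j}$ on $\mathbb R^{B\setminus A}$.

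Let $M^{A,B}_{i,j}$ and $m^{A,B}_{i,j}$ be the largest and smallest coordinates of $\Lambda^{A,B}_{i,j}(0)$. Both are at most $\bar R_{i,j}$ in absolute value. Omitting superscripts,

$$
\min x+m_{i,j}\le\Lambda_{i,j}(x)\le\max x+M_{i,j}.
$$

In particular, $M$ is subadditive and $m$ is superadditive. We distinguish two behaviors.

- The layer *sinks* if $\mathbb EM_{0,k}<0$ for some $k$.
- The layer *floats* if there is $C$ such that, for each $k\ge1$, some random vectors $y_0,\dots,y_k$ satisfy $y_j\le\Lambda_{j-1,j}(y_{j-1})$ and $\mathbb E\max_j\|y_j\|_\infty\le C\sqrt k$. These vectors may depend on all the noise.

By convention, a layer with $A=B$ does both.

**Lemma A.5 (Splitting).** *For every layer $(A,D)$ there is an invariant $B$ with $A\subseteq B\subseteq D$ such that $(A,B)$ sinks and $(B,D)$ floats.*

Apply the lemma with $A=\sigma^L(\mathcal M_u)\supseteq\mathcal M_u$ and $D=\mathcal M$.

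**Models in $B$ have bounded risk.** The coordinates in $\mathcal M_u$ are always zero. So Lemma A.4(a) gives $\theta_{jL}\le a_j$ on $A$, where $a_j=\bar R_{j-1,j}$ and $a_0=0$.

If $B\ne A$, choose $k$ with $\mathbb EM^{A,B}_{0,k}<0$, and put

$$
e_j=\max_{B\setminus A}\theta_{jL},\qquad \ell_j=\max(e_j,\ a_j+2\bar R_{j,j+k}).
$$

Raise $\theta_{jL}$ to $a_j$ on $A$, to $\ell_j$ on $B\setminus A$, and to $+\infty$ off $B$. Monotonicity and Lemma A.4(b) give

$$
e_{j+k}\le\ell_j+M^{A,B}_{j,j+k}.
$$

Lemma A.1 applies along multiples of $k$. Symmetry and (2) then bound $r_{t,\mu}$ for all $t$ and all $\mu\in B$.

**Models outside $B$ have linear risk.** Let $y_0,\dots,y_k$ be the vectors for the floating layer $(B,\mathcal M)$, extended by $-\infty$ on $B$. Let $Y$ be the largest absolute value of their finite coordinates, so that $\mathbb EY\le C_1\sqrt k$. Put $t=kL$.

On vectors that equal $-\infty$ on $\mathcal M_u$, shifting the noise by $\delta$ simply adds $\delta$ in each cycle. Since $y_0-Y\le0$, monotonicity gives

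$$
\theta^\delta_{t,\mu}\ge y_{k,\mu}-Y+\delta t\ge\delta t-2Y\qquad\text{for }\mu\notin B.
$$

Take $\delta=(4C_1+1)/\sqrt t$. By Markov's inequality, the right side is at least $\sqrt t$ with probability at least $1/2$. Lemma A.3 and (2) give $r_{t,\mu}\ge t/C$ for all large $t$. The upper bound follows from (3).

**The set $B$ is the anchored set.** We have $u_0\ge y_0-Y$, so $u_{kL}\ge-2Y$ off $B$. Thus no model outside $B$ is anchored.

For $k\ge2$, we have $u_{kL}=-\infty$ on $A$ and $u_{kL}\le\bar R_{0,1}+M^{A,B}_{1,k}$ on $B\setminus A$. By subadditivity, $\mathbb EM^{A,B}_{1,k}/k$ has a negative limit. Finally, $u_1\le u_0+Z_1$ implies $\mathbb Eu_{t+1}\le\mathbb Eu_t+\mathbb EZ_1$, which handles the times between multiples of $L$. So every model in $B$ is anchored. ∎

### A.4 Proof of Theorem 3

**Holding gives a barrier.** Suppose $B$ holds $S$. Add a large constant to the vector $h$ in (1), and extend it by $0$ on $B$ and $+\infty$ elsewhere. Then $h\ge0$, and for some $\gamma>0$,

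$$
\sum_{\nu\in\mathcal M}w_{\nu\to\mu}\Psi(h_\nu-h_\mu+\gamma)<0\qquad\text{for all }\mu\in S.
$$

In particular, for large samples each $\mu\in S$ takes a strict majority of its data from $B\cup S$.

Generate data from the state $h$. The sum $\sum_i\psi(h_\mu-\gamma-z_i)$ has $N_\mu$ independent terms in $[-1,1]$, and its mean is at least a fixed positive multiple of $N_\mu$. By Hoeffding's inequality,

$$
D_\mu=(\Phi_t(h)_\mu-h_\mu+\gamma)^+
$$

vanishes outside an event of probability exponentially small in $N_\mu$.

By the majority property, $D_\mu$ is at most $\max_S h+\gamma+c$ plus the largest absolute noise received by $\mu$. So $\|D_\mu\|_2=O(\sqrt{N_\mu})$, and Cauchy–Schwarz gives $\mathbb ED_\mu\to0$. For large samples, $h$ is therefore a barrier with $\xi_t=\max_{\mu\in S}D_\mu-\gamma$.

**Parts (a) and (b).** With $B=\mathcal M_u$, part (a) follows from (4), Lemma A.1 and symmetry.

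For (b), take $B=\mathcal M_l^\infty$. On $B$ we have $u_s=\theta_s\ge-G_t$ for $s\le t$. Apply the mirror form of (4) to $u_s+G_t$. Together with Lemma A.1 and (3), this gives $\mathbb Eu_{t,\mu}\ge-C\sqrt t$ on $B\cup S$. These models are not anchored, so they collapse by Theorem 2.

**Ties have measure zero.** Call a nonempty set $\mathcal C\subseteq\mathcal W$ *tied* if there are $g\in\mathbb R^{\mathcal C}$ and signs $s_\nu=\pm1$ such that

$$
\sum_{\nu\in\mathcal C}w_{\nu\to\mu}\Psi(g_\nu-g_\mu)+f_\mu=0,\qquad f_\mu=\sum_{\nu\notin\mathcal C}s_\nu w_{\nu\to\mu},\qquad\text{for all }\mu\in\mathcal C. \tag{5}
$$

A strongly connected component of $\mathcal C$ that receives no edge from the rest of $\mathcal C$ is also tied. So we may assume $\mathcal C$ is strongly connected. Since $\mathcal C\subseteq\mathcal W$, some edge enters it from outside, say at $\mu_0$.

Fix $\mathcal C$, the signs, and all weights except that of this edge. Suppose two values of its weight give solutions $(g,f)$ and $(g',f')$, labelled so that $f\le f'$ and $f_{\mu_0}<f'_{\mu_0}$.

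At a maximizer $\mu$ of $g-g'$, each term of (5) is at most its primed counterpart. Both sums vanish, so all terms agree. Hence $f_\mu=f_\mu'$, and every teacher of $\mu$ in $\mathcal C$ is also a maximizer. By strong connectivity $\mu_0$ is a maximizer, which is a contradiction.

Thus at most one value of that weight allows (5). The set of weights allowing (5) is the projection of a closed set, so it is $\sigma$-compact. By Fubini's theorem it is null. There are finitely many choices of $\mathcal C$ and signs, so for almost every $w$ no set is tied.

**Part (c).** Assume no set is tied. For $H>0$, fix the value $0$ on $\mathcal M_u$ and the value $H$ on $\mathcal M_l^\infty$. Map $h\in[0,H]^{\mathcal W}$ to the vector of the unique roots $x_\mu$ of $\sum_\nu w_{\nu\to\mu}\Psi(h_\nu-x_\mu)=0$. This is a continuous self-map, so Brouwer's theorem gives a fixed point $h^H$.

Let $H\to\infty$ along a sequence on which all of $h^H_\mu$, $H-h^H_\mu$ and $h^H_\nu-h^H_\mu$ converge in $[-\infty,\infty]$. Let $S_0\subseteq\mathcal W$ be the set where $h^H$ stays bounded, and $S_1\subseteq\mathcal W$ the set where $H-h^H$ stays bounded.

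Any other model of $\mathcal W$, together with those at bounded distance from it, would form a tied set. So $\mathcal W=S_0\cup S_1$. Likewise, every member of $S_0$ is reachable from $\mathcal M_u$ through $S_0$, because the unreachable members would form a tied set.

Pass to the limit in the fixed-point equations. Since $\Psi>-1$ on $\mathbb R$, we obtain (1) for $(\mathcal M_u,S_0)$ with weak inequalities, and these are strict at every student of $\mathcal M_u$.

If the inequality is strict at $\nu$, lower $h_\nu$ slightly. It stays strict at $\nu$, becomes strict at the students of $\nu$, and is unchanged elsewhere. By reachability, finitely many such steps make all the inequalities strict. So $\mathcal M_u$ holds $S_0$.

For $S_1$, the members not reachable from $\mathcal M_l^\infty$ through $S_1$ would again be tied. The same argument applied to $H-h^H$ shows that $\mathcal M_l^\infty$ holds $S_1$. ∎

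### A.5 Proof of Theorem 4

Let $S$ be an inclusion-minimal minimizer of $\operatorname{cut}_i$, and write $B=B_{i-1}$. We show that $B$ holds $S$.

Let $f_\mu$ be the right side of (1). The weights are symmetric within $\mathcal C_i$, so for every nonempty $D\subseteq S$,

$$
w(S\setminus D\to D)+\sum_{\mu\in D}f_\mu=\operatorname{cut}_i(S\setminus D)-\operatorname{cut}_i(S)>0.
$$

Choose $\gamma>0$ so that the left side is always at least $2\gamma|D|$. The function $\bar\rho(x)=\mathbb E\rho(x+\varepsilon)$ satisfies $\bar\rho'=\Psi$ and $\bar\rho(x)\ge|x|-C$. For $h\in[0,\infty)^S$, define

$$
J(h)=\frac12\sum_{\mu,\nu\in S}w_{\nu\to\mu}\,\bar\rho(h_\mu-h_\nu)+\sum_{\mu\in S}(f_\mu-\gamma)h_\mu.
$$

Integrating over the level sets $D_x=\{\mu:h_\mu>x\}$ gives

$$
J(h)\ge\int_0^\infty\Big[w(S\setminus D_x\to D_x)+\sum_{\mu\in D_x}(f_\mu-\gamma)\Big]dx-C\ \ge\ \gamma\sum_\mu h_\mu-C.
$$

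So $J$ attains its minimum on $[0,\infty)^S$. All its partial derivatives are nonnegative there, which means

$$
\sum_{\nu\in S}w_{\nu\to\mu}\Psi(h_\nu-h_\mu)\le f_\mu-\gamma.
$$

This proves (1).

Next, suppose $B$ holds $S$ and $B\cup S$ holds $S'$. Then $B$ holds $S\cup S'$: combine the two vectors after adding a large constant to the one on $S'$. By induction, $\mathcal M_u$ holds $\underline B\setminus\mathcal M_u$.

The cut rule is symmetric in its two sides, so $\mathcal M_l^\infty$ holds $\mathcal W\setminus\overline B$. Theorem 3(a) and (b) complete the proof. ∎

### A.6 Proof of Theorem 5

Rescaling the argument of $\Psi$ does not affect holding. So we normalize the two expected scores to have the form $\Psi_i(x)=x-\kappa_ix^3+O(x^5)$.

For the median, the expected score before rescaling is $\operatorname{erf}(x/\sqrt2)$, which gives $\kappa_1=\pi/12$. For the Huber loss, before rescaling, $\Psi'(0)=p/c$ and $\Psi'''(0)=-2\phi(c)$. Here $\phi$ is the Gaussian density and $p=\mathbb P(|\varepsilon|\le c)$. At $c=3$ this gives $\kappa_2=c^3\phi(c)/(3p^3)<0.05<\kappa_1$.

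For $h\in\mathbb R^{\mathcal C}$, put

$$
(\Delta h)_\mu=\sum_\nu w_{\nu\to\mu}(h_\nu-h_\mu),\qquad Q(h)_\mu=\sum_\nu w_{\nu\to\mu}(h_\nu-h_\mu)^3.
$$

By strong connectivity, the range of $\Delta$ is $\pi^\perp$ for a positive probability vector $\pi$. For $\mu\ne\nu$, the coefficient of $h_\mu^2h_\nu$ in $\pi^\top Q(h)$ is $3(\pi_\mu w_{\nu\to\mu}-\pi_\nu w_{\mu\to\nu})$. Since $\mathcal C$ is not reciprocal, this odd polynomial is nonzero.

Choose $h$ with $q=\pi^\top Q(h)>0$, and choose $g$ with $\Delta g=Q(h)-q$. Let $F_i$ be the left side of (1) for $S=\mathcal C$ and $\Psi=\Psi_i$. At $x_i=\lambda h+\lambda^3\kappa_ig$,

$$
F_i(x_i)=\lambda\Delta h-\lambda^3\kappa_iq+O(\lambda^5).
$$

For small $\lambda>0$, the vector $f=\lambda\Delta h-\lambda^3q(\kappa_1+\kappa_2)/2$ therefore satisfies $F_1(x_1)<f<F_2(x_2)$.

Give each $\mu\in\mathcal C$ an edge of weight $a_\mu>0$ from the natural source and one of weight $b_\mu>0$ from the self-training model, with $a-b=f$. Then $F_1(x_1)<a-b$ and $F_2(-x_2)<b-a$. So the natural source holds $\mathcal C$ under the median, and the self-training model holds it under the Huber loss. Now apply Theorem 3. ∎

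### A.7 Proof of Theorem 6

Under Assumption 4, the fit to a block from $\nu$ is $\hat\beta_{t-1,\nu}$ plus an independent $\mathsf N(0,V)$ vector, where $V=\tau^2(X^\top X)^{-1}$. So the $j$th coordinates of the errors, divided by $\sqrt{V_{jj}}$, follow the Gaussian location model exactly. Summing over $j$ gives the risk $\operatorname{Tr}(V)\,r^{\rm loc}_{t,\mu}$. Since $r^*_\mu=\operatorname{Tr}(V)/N_\mu$, this proves (a).

For (b), let $U_t^b=\sqrt b(\hat\beta_t-\beta_*)$. Condition on $U^b_{t-1}=x_b$, where $x_b\to x$. By Assumption 5, the rescaled block fits converge jointly to independent vectors, with law $\mathsf N(x_\nu,V_*)$ for blocks from $\nu$.

The median is continuous. So the conditional expectation of any bounded continuous function of $U^b_t$ converges along every such sequence $x_b$. The extended continuous mapping theorem and induction show that $U_t^b$ converges in law to the Gaussian recursion of part (a), with $V=V_*$. The case $t=0$ is the same with $x_b=0$. ∎

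## B Technical lemmas

### B.1 Proof of Lemma A.1

Put $\gamma=-\mathbb E\xi_1$ and $\eta_0=0$. Unrolling the recursion gives

$$
e_j\le\max_{0\le r\le j}(X_r-\gamma r),\qquad X_r=\eta_{j-r}+\sum_{j-r<i\le j}(\xi_i+\gamma).
$$

The Marcinkiewicz–Zygmund inequality gives $\|X_r\|_8\le C\sqrt{r+1}$. For $r\ge1$, it follows that

$$
\mathbb E\big((X_r-\gamma r)^+\big)^2\le\frac{\mathbb E|X_r|^8}{(\gamma r)^6}\le\frac C{r^2}.
$$

Summing over $r$ proves the lemma. ∎

### B.2 Proof of Lemma A.2

The set of finite coordinates is deterministic. Replacing the noise of cycle $r$ by an independent copy changes each finite coordinate after that cycle by at most $Z_r+Z_r'$. Later cycles do not increase this difference. So the increments of the Doob martingale of $Y$ are bounded by $Z_r+\mathbb EZ_r$, and Burkholder's inequality gives (a).

For (b), it suffices to take $k=2^r$. Each interval $[0,j]$ is a union of dyadic intervals, with at most one of each length. The maximum of $|Y|$ over the $2^{r-l}$ dyadic intervals of length $2^l$ has $L^4$ norm at most $C\,2^{(r-l)/4}2^{l/2}$. Summing over $l\le r$ gives $C'2^{r/2}$. ∎

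### B.3 Proof of Lemma A.3

Let $n$ be the number of noise variables per cycle. Let $P$ and $Q$ be the laws of the original and shifted noise over $t$ cycles. Then $\mathrm{KL}(Q\|P)\le Ina^2$.

For any event $E$, the data processing inequality gives

$$
\mathrm{KL}(Q\|P)\ge Q(E)\log\frac1{P(E)}-\log2.
$$

So $Q(E)\ge1/2$ implies $P(E)\ge\frac14e^{-2Ina^2}$. Apply this to $E=\{\theta_{t,\mu}\ge x\}$. ∎

### B.4 Proof of Lemma A.4

Consider one cycle, so that $R=Z+c$. The claims are trivial for coordinates in $\mathcal M_u$. Let $\mu\in\sigma(A)\cap\mathcal M_l$, and suppose $x\le a$ on $A$. More than half of the data of $\mu$ are at most $a+Z$, so the median is too. Hence $T\le a+R$. The lower bound is symmetric.

In (b), the points from outside $A$ are at least $a+Z+2c$. So the median is an order statistic of the points from $A$, and the other points lie at least $2c$ above it. Moving them to $+\infty$ does not change $T$. The claim off $\sigma(A)$ is symmetric.

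By (a), each cycle shrinks the gap by at most $2(Z+c)$. Both statements therefore extend to several cycles by induction. ∎

### B.5 Proof of Lemma A.5

We use two facts about nonempty layers.

- If the layer sinks, then $M_{0,k}/k$ converges in $L^1$ to a negative constant. This follows from subadditivity and Lemma A.2(a).
- If the layer floats, then $\mathbb E\,m_{0,k}^-\le C\sqrt k$. This follows from $y_k\le\Lambda_{0,k}(0)+\|y_0\|_\infty$.

In Steps 1 and 2, $A\subsetneq B\subsetneq D$ are invariant sets.

**Step 1. If $(A,B)$ and $(B,D)$ sink, then $(A,D)$ sinks.**

By the first fact, choose $k$ with $\mathbb E\max(M^{A,B}_{0,k},M^{B,D}_{0,k})<0$. For $g>0$, let $h=-g$ on $B\setminus A$ and $h=0$ on $D\setminus B$. Put

$$
\xi=\max\big(\Lambda^{A,D}_{0,k}(h)-h\big).
$$

Lemma A.4(a) gives $\xi\le\bar R_{0,k}$. Lemma A.4(b) gives $\xi=\max(M^{A,B}_{0,k},M^{B,D}_{0,k})$ whenever $g\ge2\bar R_{0,k}$. By Fatou's lemma, $\mathbb E\xi<0$ for large $g$. Iterating gives $\mathbb EM^{A,D}_{0,jk}\le g+j\,\mathbb E\xi$, which is negative for large $j$.

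**Step 2. If $(A,B)$ and $(B,D)$ float, then $(A,D)$ floats.**

Let $y_j$ and $y_j'$ be the vectors for the lower and upper layers. Put

$$
g=\max_j\|y_j\|_\infty+\max_j\|y'_j\|_\infty+2\max_{1\le j\le k}\bar R_{j-1,j}.
$$

Then $\mathbb Eg\le C\sqrt k$. By Lemma A.4(b), the vectors $(y_j-g,\,y_j')$ satisfy the required inequalities for $(A,D)$.

**Step 3. Let $A\subsetneq D$. Suppose that, for every invariant $B$ strictly between them, $(A,B)$ floats and $(B,D)$ sinks. Then $(A,D)$ sinks or floats.**

Write $\Lambda=\Lambda^{A,D}$ and $\operatorname{osc}x=\max x-\min x$. We first show that the layer stays together, in the sense that

$$
\sup_j\mathbb E\operatorname{osc}\Lambda_{0,j}(0)<\infty. \tag{6}
$$

Fix $k\ge2$ and put $g=2\bar R_{0,k}+k$. Let $x\in\mathbb R^{D\setminus A}$. If $\operatorname{osc}x<Kg$, then

$$
\operatorname{osc}\Lambda_{0,k}(x)\le\eta:=Kg+2\bar R_{0,k}.
$$

Otherwise, two consecutive values of $x$ differ by at least $g$. Let $a$ be the lower of the two, and put $B=\sigma^L(A\cup\{x\le a\})$. This set is invariant, and $A\subseteq B\subseteq D$.

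By Lemma A.4(a), the vector $\Lambda_{0,1}(x)$ is at most $a+\bar R_{0,1}$ on $B$ and at least $a+g-\bar R_{0,1}$ off $B$. Its coordinates also lie in $[\min x-\bar R_{0,1},\ \max x+\bar R_{0,1}]$. There are two cases.

- If $B=A$ or $B=D$, all coordinates have landed on one side of the gap. Hence
$$
\operatorname{osc}\Lambda_{0,k}(x)\le\operatorname{osc}x-g+2\bar R_{0,k}=\operatorname{osc}x-k.
$$
- Otherwise, the remaining gap is at least $2\bar R_{1,k}$. By Lemma A.4, the two sublayers evolve separately and keep their order. Hence
$$
\operatorname{osc}\Lambda_{0,k}(x)\le\operatorname{osc}x+2\bar R_{0,1}+M^{B,D}_{1,k}+\big(m^{A,B}_{1,k}\big)^-.
$$

Let $\xi$ be the maximum of $-k$ and of the increments in the second case, over all invariant $B$ strictly between $A$ and $D$. It does not depend on $x$, and for all $x$,

$$
\operatorname{osc}\Lambda_{0,k}(x)\le\max(\operatorname{osc}x+\xi,\ \eta).
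$$

By the hypothesis and the two facts above, $\xi/k$ converges in $L^1$ to a negative constant. Fix $k$ with $\mathbb E\xi<0$. Lemma A.1 gives (6) along multiples of $k$. Intermediate times add at most $2\,\mathbb E\bar R_{0,k}$.

By (6) and Fekete's lemma, $\inf_j\mathbb EM_{0,j}/j$ and $\sup_j\mathbb Em_{0,j}/j$ have a common value $v$. Thus $\mathbb Em_{0,j}\le vj\le\mathbb EM_{0,j}$, and both expectations are within a constant of $vj$.

If $v<0$, the layer sinks. If $v\ge0$, put $y_j=\Lambda_{0,j}(0)-vj$. Then $\Lambda_{j-1,j}(y_{j-1})=y_j+v\ge y_j$. Applying Lemma A.2 to $M_{i,j}-v(j-i)$ and to $v(j-i)-m_{i,j}$ gives $\mathbb E\max_{j\le n}\|y_j\|_\infty\le C\sqrt n$ for every $n$. So the layer floats.

**Step 4. Induction on $|D\setminus A|$.**

The case $A=D$ is trivial. Below, $B$ ranges over the invariant sets strictly between $A$ and $D$.

If some $(A,B)$ sinks, split $(B,D)$ by induction and apply Step 1. If some $(B,D)$ floats, split $(A,B)$ by induction and apply Step 2.

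In the remaining case, split $(A,B)$ by induction for each $B$. Its sinking part must be empty, so $(A,B)$ floats. In the same way, $(B,D)$ sinks. Step 3 then shows that $(A,D)$ sinks or floats, which completes the proof. ∎
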